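# A Non-Revelation Principle for Decentralized Verifiable Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who outsources a verifiable computation wants many providers to solve it, and wants one of them to be fast. She has a fixed budget and does not know the providers' costs. Gong, Kate, Psomas and Terzoglou asked what she loses by using a non-revelation mechanism, which holds no auction and only divides the budget among the solutions that arrive. In pure equilibria, their rules attract about a $1-1/e$ fraction of the $k^*$ providers she could afford, and decentralization conflicts with speed.

We show that these losses nearly vanish when providers may play mixed strategies. We assume that providers know one another's costs, and that a solution can carry a message from a finite set. In the original model, a provider who can finish before the deadline can encode this message in her submission time.

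Take any plan that maps costs continuously to participation probabilities, respects the budget, and leaves no costless provider idle. These conditions are necessary. We construct a finite deterministic mechanism with the following guarantee whenever two providers each cost at most a third of the budget. *Every* Nash equilibrium follows the plan, up to $\varepsilon$, at a cost vector that is wrong by at most $\varepsilon$ plus the largest probability that a provider would find herself alone.

As a consequence, for $k^*\ge4$, every equilibrium can be made to attract $k^*-1-\varepsilon$ providers in expectation, which is optimal for finite mechanisms. With discrete costs and $k^*$ at least logarithmic in the instance parameters, the client can obtain any collection of solutions that an informed client could buy with a slightly smaller budget. In contrast, no deterministic mechanism that pays only for work beats $1-1/e$ asymptotically at its worst pure equilibrium, even if it collects bids.

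## 1 Introduction

Markets for proofs and other verifiable computations can check an answer without trusting its author. They still depend on someone being willing to answer. A client who is worried about outages or censorship therefore wants solutions from many providers, and she also wants the first solution early. Both goals draw on the same budget, and only the providers know what the work costs.

Gong, Kate, Psomas and Terzoglou [GKPT24] model this problem and compare two ways of solving it. A *revelation* mechanism collects bids and then assigns the work. A *non-revelation* mechanism announces how the budget will be divided and lets each provider decide whether to compute. The benchmark is $k^*$, the largest number of providers whose costs fit in the budget.

Assuming that more expensive providers are faster, their results favor revelation. Their Inverse Generalized Second Price auction (I-GSP) hires $k^*-1$ providers, including a fast one, in its truthful equilibrium. Their harmonic non-revelation rule attracts about $(1-1/e)k^*$ providers in its worst pure equilibrium. They show that this is optimal among reward-monotone rules, and that non-revelation mechanisms cannot combine decentralization with their notion of efficiency.

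This is what one would expect. A client who holds no auction never hears from those who stay out. She cannot stop anyone from working, and she cannot impose fines. A provider who submits has shown only that her cost is below her reward, so it seems that cheap providers must be overpaid.

We ask *which outcomes a non-revelation mechanism can guarantee in all of its Nash equilibria, including the mixed ones*. In sufficiently large markets, the answer is essentially everything that is affordable and depends continuously on the costs.

### 1.1 Our contribution

We work in an extension of the model of [GKPT24]. Time is divided into slots, and each provider, or *agent*, has an arbitrary cost for each slot. We assume no relation between cost and speed. Agents may pay more to finish sooner, a setting that [GKPT24] leave open. Mechanisms are finite and deterministic, pay only agents who submit, and never exceed the budget.

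We depart from [GKPT24] in two further ways. First, a solution carries a message. For their types, messages can be encoded in submission times, provided that agents can finish strictly before the deadline (Remark 2.1). Second, we evaluate a mechanism at its worst *mixed* Nash equilibrium. We do not require a pure equilibrium to exist, and we do not assume that indifferent agents submit.

Our main result (Theorem 3.1) is a *non-revelation principle*. A *plan* specifies, for every cost profile, the probability that each agent submits in each slot. It is *admissible* if it is continuous, affordable, and leaves no costless agent idle. All three conditions are necessary for implementation (Proposition 3.2), and none is an incentive-compatibility constraint.

For every admissible plan we construct a mechanism whose equilibria all follow the plan, up to $\varepsilon$, at approximately the true costs. We need two agents of cost at most $1/3$. The error in the costs is at most $\varepsilon$ plus the largest probability that a submitter would be alone. That probability is exponentially small in the expected number of solutions.

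The principle has three consequences.

- **Decentralization.** If $k^*\ge4$, a single mechanism obtains $k^*-1-\varepsilon$ solutions in expectation in every equilibrium (Theorem 3.2). This matches I-GSP up to $\varepsilon$, without ordered types and without selecting an equilibrium. Every finite non-revelation mechanism must lose this one agent (Theorem 3.3).
- **Efficiency.** Suppose costs are multiples of $1/D$ and $k^*\ge\varepsilon^{-1}(3+\ln(8nD/\varepsilon))$, where $n$ is the number of agents. Take any way of choosing solutions of total cost at most $1-2\varepsilon$ as a function of the costs. There is a mechanism in which, in every equilibrium, all the chosen solutions arrive with probability at least $1-\varepsilon$ (Theorem 3.4). So the trade-off between decentralization and speed is essentially the one an informed client faces.
- **General values.** For monotone submodular values, measured against the best affordable set of cheap agents, the optimal guarantee tends to $1-1/e$ as those agents' costs shrink. For additive values it tends to $1$ (Theorem 3.5).

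In Section 4 we show that mixing is essential. No deterministic mechanism that pays only for work beats $1-1/e$ asymptotically at its worst pure equilibrium (Theorem 4.1). This removes reward-monotonicity from the bound of [GKPT24] and extends it to revelation mechanisms.

Our positive results concern what is possible, and the mechanisms are not practical. They use agents' identities, and we give no bound on the number of messages. As in the equilibrium analysis of [GKPT24], agents know one another's costs, although small private perturbations are harmless (Remark 3.1).

### 1.2 Related work

**Rewarding voluntary participation.** Besides [GKPT24], the closest work is by Anagnostides et al. [ABL+26]. They study opt-in payment rules without messages for a client with a submodular value. In large markets they obtain half of the optimum, and they show that no deterministic rule does better, even for additive values. Their rule is much simpler than ours, and its guarantee extends to coarse correlated equilibria. Truthful procurement with a budget originates with Singer [Sin10]. Its optimal large-market ratio for additive values is $1-1/e$ [AGN14]. Other aspects of procurement in prover markets are studied in [BNW26, GNR26].

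**Implementation theory.** Abreu and Matsushima [AM92] obtain approximate implementation by finite mechanisms. Chen et al. [CKSX22] obtain exact mixed Nash implementation with lotteries and transfers. In both, the designer chooses the allocation and elicits preferences through her own lotteries. Our client can do neither. Monderer and Tennenholtz [MT04] study a designer who can only promise non-negative rewards, but she knows the payoffs. Theorem 4.1 is a monotonicity argument in the style of Maskin [Mas99].

**Sources of our techniques.** Mixing dissipates rents in all-pay auctions [BKV96], and Legros and Matthews [LM93] use it to make partnerships nearly efficient. We elicit forecasts with the quadratic score [Bri50]. Checking an agent's report about herself against another agent's scored forecast is a device also used by Banerjee and Chen [BC22]. Our price votes play the role of the price-setting player of Arrow and Debreu [AD54]. We combine these ideas so that the agents' own mixing reveals their costs, with no fines and no communication from those who stay out.

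## 2 Preliminaries

The client has budget $1$ and deadline $T$. There are $n\ge2$ agents with known identities. The interval $[0,T)$ is divided into $m$ consecutive *slots*, each closed on the left and open on the right. Let $A=[m]\cup\{\bot\}$, where $\bot$ means abstaining.

An *instance* is a matrix $c\in[0,\infty]^{n\times m}$, where $c_{ia}$ is agent $i$'s cost for delivering in slot $a$. We write $\bar c$ for $c$ with all entries capped at $1$. The *decentralization factor* is
$$k^*=\max\Big\{|O| : O\subseteq[n],\ \sum_{i\in O}\min_a c_{ia}\le1\Big\}.$$
An instance is *competitive* if two agents each have a slot of cost at most $1/3$. Every instance with $k^*\ge4$ is competitive.

In [GKPT24], agent $i$ has a type $(c_i,t_i)$ and can deliver at any time from $t_i$ onward at cost $c_i$. For $t_i<T$, this corresponds to $c_{ia}=c_i$ for slots that end after $t_i$, and $c_{ia}=\infty$ otherwise. We call such types *ordered* if $c_i>c_j$ implies $t_i<t_j$.

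**Mechanisms and equilibria.** A *finite non-revelation mechanism* has a finite set of messages. Simultaneously, each agent either abstains or submits a solution, choosing a slot and a message. A deterministic function of these actions gives the submitters non-negative rewards of total at most $1$. A submitter's utility is her reward minus her cost. An agent who abstains sends nothing and gets utility $0$.

An *equilibrium* is a mixed Nash equilibrium, which always exists. In a *$\delta$-equilibrium*, no agent can gain more than $\delta$ by deviating. We write $S$ for the random set of submitters.

**Remark 2.1 (Messages as submission times).** For types $(c_i,t_i)$ with $t_i<T$, such a mechanism can be run as a function of submission times alone. In each slot, fix a sequence of times increasing to the end of the slot, and label them cyclically with the messages. Give all other times a default label. An agent who can deliver in a slot can then send any message in it at no extra cost. The resulting game differs from the finite one only by duplicated actions.

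**Turnouts and plans.** A *turnout* is a vector $p\in\Delta(A)^n$, describing independent choices of the agents. Let $|p_i|=1-p_{i\bot}$, and let $d(p,p')$ be the sum over $i$ of the total variation distances between $p_i$ and $p'_i$. This sum bounds the total variation distance between the two product distributions. Let
$$\lambda(p)=\max_i\prod_{j\ne i}p_{j\bot}\ \le\ \exp\Big(1-\sum_j|p_j|\Big)\tag{1}$$
be the largest probability that a submitter would be alone.

A *table* $\rho$ assigns to each profile in $A^n$ non-negative rewards for the submitters, of total at most $1$. Tables form a polytope. We write $\bar\rho_{ia}(p)$ for agent $i$'s expected reward when she uses slot $a$ and the others follow $p$.

**Definition 2.1 (Affordability).** A turnout $p$ is *affordable* at prices $\pi\in[0,1]^{n\times m}$ if some table satisfies $\bar\rho_{ia}(p)\ge\pi_{ia}$ whenever $p_{ia}>0$. It is affordable *with budget $b$* if the table can be chosen never to pay more than $b$ in total.

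**Definition 2.2 (Admissible plan).** A *plan* is a map $x:[0,1]^{n\times m}\to\Delta(A)^n$. A price of $1$ stands for "$1$ or more". The plan is *admissible* if:

- **(A1)** $x$ is continuous;
- **(A2)** $x(\pi)$ is affordable at $\pi$, and $x_{ia}(\pi)=0$ whenever $\pi_{ia}=1$;
- **(A3)** $x_{i\bot}(\pi)=0$ whenever $\pi_{ia}=0$ for some $a$.

**Useful technical facts.** We write $u^+=\max\{u,0\}$ and $\operatorname{clip}(u)=\min\{u^+,1\}$. Dividing the budget is the same as allocating one divisible item, so Border's theorem characterizes affordability.

**Lemma 2.1 ([Bor07, CKM13]).** *A turnout $p$ is affordable at $\pi$ if and only if, for every $U\subseteq[n]\times[m]$,*
$$\sum_{(i,a)\in U}p_{ia}\pi_{ia}\le1-\prod_i\Big(1-\sum_{a:(i,a)\in U}p_{ia}\Big).$$

**Lemma 2.2.** *Let $0<\gamma\le b\le1$. Suppose that $\pi_{ia}\le\gamma$ whenever $p_{ia}>0$, and that $\sum_{i,a}p_{ia}\pi_{ia}\le b-\gamma$. Then $p$ is affordable at $\pi$ with budget $b$.*

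*Proof.* By rescaling, assume $b=1$. Fix $U$, and let $u\le1-\gamma$ be the left side in Lemma 2.1. Since $\sum_Up_{ia}\ge u/\gamma$, the right side is at least $1-e^{-u/\gamma}$. The function $1-e^{-u/\gamma}-u$ is concave and vanishes at $0$. It is non-negative at $1-\gamma$, because $e^{1/\gamma-1}\ge1/\gamma$. Hence it is non-negative in between. ∎

## 3 Non-Revelation Mechanisms

We start with an example in which mixing reveals costs. We then prove the principle and apply it to decentralization, efficiency and submodular values.

### 3.1 Warm-up: three agents on a cycle

Place three agents on a directed cycle, with a single slot and no messages. Pay a submitter $1$ if her successor abstains, and $0$ otherwise. At most one agent is paid.

**Proposition 3.1.** *If all costs lie in $(0,1)$, this mechanism has a unique equilibrium. In it, agent $i+1$ abstains with probability $c_i$.*

*Proof.* Let $q_i$ be agent $i$'s probability of abstaining. Agent $i$ earns $q_{i+1}$ in expectation by submitting, so the stated profile is an equilibrium. In any equilibrium, $q_2>c_1$ would force $q_1=0$, then $q_3=1$, and then $q_2=0$. Likewise $q_2<c_1$ would force $q_1=1$, $q_3=0$ and $q_2=1$. Both are contradictions, so $q_2=c_1$. The other agents are symmetric. ∎

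Each agent is paid exactly her cost in expectation, although the mechanism does not know that cost. The reason is that an agent who sometimes abstains has utility zero, however rarely she abstains. Our general mechanism makes every agent abstain occasionally, and also makes her occasionally try every slot that the budget could cover.

### 3.2 The Forecast Rule: a non-revelation principle

Fix an admissible plan $x$ and $\eta\in(0,1/20]$, and put $\tau=\eta/(2n(m+1))$. We first define a rule $\mathcal R^{\rm Fore}$ with a compact set of messages and continuous rewards. We make it finite at the end of the proof.

Submitters forecast everyone's behavior and vote on prices. They are rewarded for voting a price up when the slot is used less than the plan asks, and down when it is used more. Each is paid according to someone else's forecast.

**Quotas.** For $a\in[m]$, let
$$\tilde x_{ia}(\pi)=(1-(m+1)\tau)\,x_{ia}(\pi)+\tau(1-\pi_{ia}),$$
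and put the remaining probability on $\bot$. Then $\tilde x_i(\pi)$ is a mixture of $x_i(\pi)$ with another distribution, which has weight $(m+1)\tau$. Moreover $\tilde x_{i\bot}(\pi)\ge\tau$, and $\tilde x_{ia}(\pi)=0$ exactly when $\pi_{ia}=1$.

**Tables.** For every $\pi$, some table satisfies $\bar\rho_{ia}(x(\pi))=\pi_{ia}$ for *all* $i$ and $a$. To see this, start from the table in (A2) and scale down the payments for each used slot to get equality. Next consider profiles in which exactly one agent $i$ takes an action of probability zero, and that action is a slot $a$. In these profiles, pay her $\pi_{ia}$ and pay the others nothing. This does not affect the expected payments for used slots.

Let $\rho^\pi$ be the table that minimizes
$$\sum_{i,a}\big(\bar\rho_{ia}(x(\pi))-\pi_{ia}\big)^2+\eta^2(m+1)^{-n}\|\rho\|_2^2 .$$
The objective is strictly convex in $\rho$ and jointly continuous, so $\rho^\pi$ is unique and continuous in $\pi$. Every table has $\|\rho\|_2^2\le(m+1)^n$, so the minimum is at most $\eta^2$. Therefore
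$$|\bar\rho^\pi_{ia}(x(\pi))-\pi_{ia}|\le\eta\qquad\text{for all }i,a.\tag{2}$$

**Messages.** A *state* is a tuple $z=(z_1,\dots,z_n)$ with $z_\ell=(p_\ell,w_\ell)\in\Delta(A)\times[0,1]^{n\times m}$. Agent $j$'s message consists of a *vote* $y_j\in[0,1]^{n\times m}$ and a *forecast* $z^j$, which is a state.

The *signature* $\phi_\ell$ of agent $\ell$'s action is $(\mathbf e_a,y_\ell)$ if she submits in slot $a$, and $(\mathbf e_\bot,0)$ if she abstains. Here $\mathbf e_a$ is the point mass on $a$.

A state determines prices and shortfalls,
$$\pi_{ia}(z)=\operatorname{clip}\Big(2\sum_\ell w_{\ell,ia}\Big),\qquad g_{ia}(z)=\tilde x_{ia}(\pi(z))-p_{ia}.$$
It also determines a table
$$\rho^z=(1-\theta(z))\,\rho^{\pi(z)}+\theta(z)\,\rho^{\rm eq},\qquad\theta(z)=\big(1-2q(z)/\tau\big)^+ .$$
Here $\rho^{\rm eq}$ splits the budget equally among the submitters, and $q(z)$ is the second largest of the numbers $|p_\ell|$. By uniform continuity, choose $K>0$ so that corresponding entries of $\rho^z$ and $\rho^{z'}$ differ by at most $\eta$ whenever $\max_\ell\|z_\ell-z'_\ell\|_2\le1/K$.

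**Rewards.** A submitter receives $1-2\eta$ times her *base payment*, plus a *bonus*.

A lone submitter has base payment $1$. Otherwise, let $f<s$ be the two smallest indices in $S$. The *referee* of $f$ is $\operatorname{ref}(f)=s$, and the referee of every other submitter is $f$. Let
$$d_1=\|z^f_f-z^s_f\|_2,\qquad d_2=\max_{\ell\ne f}\|z^f_\ell-z^s_\ell\|_2 .$$
The base payment of $j$ is her entry in the table $\rho^{z^{\operatorname{ref}(j)}}$ at the realized slots, multiplied by
$$\begin{cases}(1-Kd_1)^+&\text{if }j=f,\\ (1-Kd_2)^+&\text{if }j=s,\\ (1-K\max\{d_1,d_2\})^+&\text{otherwise.}\end{cases}$$

The bonus of $j$ is a fixed, strictly increasing affine function of the bounded quantity
$$-\sum_{\ell\ne j}\|z^j_\ell-\phi_\ell\|_2^2+\mathbf 1\{|S|\ge2\}\Big(\big\langle y_j,\,g(z^{\operatorname{ref}(j)})\big\rangle-\|z^j_j-z^{\operatorname{ref}(j)}_j\|_2^2\Big),\tag{3}$$
chosen so that every bonus lies in $[0,\eta/n]$.

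**Theorem 3.1 (Non-Revelation Principle).** *For every admissible plan $x$ and every $\varepsilon>0$, there are a finite non-revelation mechanism and a $\delta>0$ with the following property. Let $c$ be a competitive instance, and let $p$ be the turnout of any $\delta$-equilibrium. Then there are prices $\pi\in[0,1]^{n\times m}$ such that:*

*(i) $d(p,x(\pi))\le\varepsilon$;*

*(ii) $\|\pi-\bar c\|_\infty\le\lambda(p)+\varepsilon$;*

*(iii) $\min_a\pi_{ia}\le\min_a\bar c_{ia}+\varepsilon$ for every agent $i$.*

*Proof.* Take $\eta=\min\{\varepsilon/8,1/20\}$. Lowering all costs above $2$ to $2$ preserves $\bar c$ and every $\delta$-equilibrium, because those slots remain worse than abstaining. So assume $c\in[0,2]^{n\times m}$.

**Claim 3.1.** *$\mathcal R^{\rm Fore}$ never pays more than $1$ in total.*

*Proof.* If $|S|\le1$, or if $\max\{d_1,d_2\}\ge1/K$, at most one base payment is positive, and it is at most $1$. Otherwise $f$'s entry in $\rho^{z^s}$ exceeds her entry in $\rho^{z^f}$ by at most $\eta$, and everyone else is paid from $\rho^{z^f}$. So base payments always total at most $1+\eta$. Rewards total at most $(1-2\eta)(1+\eta)+\eta\le1$. ∎

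Now fix a competitive instance and an exact equilibrium of $\mathcal R^{\rm Fore}$, with turnout $p$. Almost every action played is a best response. Call agent $\ell$ *active* if $|p_\ell|>0$, and *cheap* if she has a slot of cost at most $1/3$. Define the *true state* $z^*$ by $z^*_\ell=\mathbb E[\phi_\ell]$. Its first components form the turnout $p$. Let $\pi=\pi(z^*)$.

**Claim 3.2.** *When agent $j$ submits, almost surely $z^j_\ell=z^*_\ell$ for all $\ell\ne j$. If some other agent is active, then also $z^j_j=z^*_j$.*

*Proof.* Fix $\ell$, and use induction on $j\ne\ell$ in increasing order. Take an action of $j$ with $z^j_\ell\ne z^*_\ell$, and change only this component, to $z^*_\ell$. Her expected bonus strictly increases, since the mean is the unique minimizer of expected squared distance.

This component affects her base payment only when $j=s$ and $f\ne\ell$. In that event $f<j$, so $z^f_\ell=z^*_\ell$ by induction, and the change cannot increase $d_2$. Hence the original action was not a best response.

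Next, suppose another agent is active and $z^j_j\ne z^*_j$. By the first part, every referee of $j$ reports $z^*_j$ in component $j$. Changing $z^j_j$ to $z^*_j$ therefore strictly increases the expectation of (3). It cannot increase $d_1$ when $j=f$, or $d_2$ when $j=s$, and it has no other effect on her reward. ∎

**Claim 3.3.** *We have $\sum_\ell|p_\ell|\ge1/2$, and at least two agents are active.*

*Proof.* Suppose $\sum_\ell|p_\ell|<1/2$. A cheap agent then sometimes abstains, so her utility is zero. If she submits, she is alone with probability more than $1/2$, and earns at least $(1-2\eta)/2>1/3$ in expectation. This is a contradiction.

Suppose that only agent $i$ is active. By Claim 3.2, she forecasts that everyone else abstains, so $\theta(z^i)=1$. Let a cheap agent $j\ne i$ submit with forecast $z^*$. This agrees with $z^i$ in every component except possibly $i$, and component $i$ does not enter $j$'s multiplier. So $j$'s base payment is $1/2$ if $i$ submits, and $1$ otherwise. Again she earns more than $1/3$, a contradiction. ∎

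Thus every submitter almost surely forecasts $z^*$. We show next that the votes enforce the quotas.

**Claim 3.4.** *For all $i$ and $a\in[m]$, we have $p_{ia}\ge\tilde x_{ia}(\pi)$, with equality if $\pi_{ia}>0$. Consequently $d(p,x(\pi))\le\eta$.*

*Proof.* An active agent's vote enters her own expected reward only through a positive multiple of $\langle y_j,g(z^*)\rangle$.

If $g_{ia}(z^*)>0$, all submitters vote $1$ on $(i,a)$. Then $\pi_{ia}=1$ by Claim 3.3, so $\tilde x_{ia}(\pi)=0$. This contradicts $g_{ia}(z^*)>0$. If $g_{ia}(z^*)<0$, all submitters vote $0$, so $\pi_{ia}=0$. This proves the first statement.

If all of agent $i$'s prices are positive, then $p_i=\tilde x_i(\pi)$. Otherwise (A3) gives $\tilde x_{i\bot}(\pi)\le(m+1)\tau$, and $p_i$ arises from $\tilde x_i(\pi)$ by moving some of this probability to slots. In both cases $p_i$ is within $2(m+1)\tau=\eta/n$ of $x_i(\pi)$. ∎

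Combining Claim 3.4 with (2) gives
$$|\bar\rho^\pi_{ja}(p)-\pi_{ja}|\le2\eta\qquad\text{for all }j,a.\tag{4}$$

Let $R_{ja}$ be the largest expected reward that agent $j$, active or not, can get in slot $a$. When she is not alone, her base payment is at most her entry in $\rho^{z^*}$, with equality if she forecasts $z^*$. When she is alone, it is $1$. Writing $\lambda=\lambda(p)$, we obtain
$$(1-2\eta)\,\bar\rho^{z^*}_{ja}(p)\le R_{ja}\le\bar\rho^{z^*}_{ja}(p)+\lambda+\eta.\tag{5}$$

**Claim 3.5.** *$\theta(z^*)=0$.*

*Proof.* Otherwise all agents, with at most one exception, submit with probability below $\tau/2$. Some cheap agent $j$ is among them, and her utility is zero. Let $a$ be her cheap slot. Claim 3.4 gives $\tau(1-\pi_{ja})\le p_{ja}<\tau/2$, so $\pi_{ja}>1/2$. By (4), $\bar\rho^\pi_{ja}(p)\ge1/2-2\eta$.

Two or more other agents submit with probability at most $n\tau/2\le\eta$. Hence $\bar\rho^{\rm eq}_{ja}(p)\ge1/2-2\eta$ as well. By (5), $R_{ja}\ge(1-2\eta)(1/2-2\eta)>1/3$, a contradiction. ∎

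So $\rho^{z^*}=\rho^\pi$, and (4) and (5) give
$$\pi_{ja}-4\eta\le R_{ja}\le\pi_{ja}+\lambda+3\eta.\tag{6}$$

**Claim 3.6.** *We have $\|\pi-\bar c\|_\infty\le\lambda+7\eta$, and $\min_a\pi_{ja}\le\min_a\bar c_{ja}+4\eta$ for all $j$.*

*Proof.* Let $u_j\ge0$ be agent $j$'s equilibrium utility. Then $R_{ja}-c_{ja}\le u_j$ for every slot, with equality for the slots she uses. By Claim 3.4, she uses every slot with $\pi_{ja}<1$. For these slots, $c_{ja}\le R_{ja}\le\pi_{ja}+\lambda+3\eta$. For the others, $\bar c_{ja}\le1=\pi_{ja}$.

For the reverse bounds there are two cases. If all of $j$'s prices are positive, then $p_{j\bot}=\tilde x_{j\bot}(\pi)\ge\tau$, so $u_j=0$. By (6), $\pi_{ja}\le c_{ja}+4\eta$ for all $a$.

If instead $\pi_{jb}=0$ for some slot $b$, the bound on the minimum is trivial. Agent $j$ uses slot $b$, so $u_j\le R_{jb}\le\lambda+3\eta$. By (6), $\pi_{ja}\le c_{ja}+\lambda+7\eta$ for all $a$.

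Since $\pi_{ja}\le1$, we may replace $c$ by $\bar c$ in both cases. ∎

Thus every equilibrium of $\mathcal R^{\rm Fore}$ satisfies (i)–(iii) with $7\eta$ in place of $\varepsilon$. It remains to make the rule finite.

Let $\mathcal R_t$ be its restriction to a finite $(1/t)$-dense set of messages. Suppose that, for every $t$, some competitive instance $c^t$ has a $(1/t)$-equilibrium $\sigma^t$ of $\mathcal R_t$ that violates the theorem. The competitive instances in $[0,2]^{n\times m}$ form a compact set, and the action spaces are compact. Along a subsequence, therefore, $c^t$ converges to a competitive instance $c$, and $\sigma^t$ converges weakly to a profile $\sigma$.

Rewards are uniformly continuous, and every action is a limit of actions available in $\mathcal R_t$. So $\sigma$ is an equilibrium of $\mathcal R^{\rm Fore}$ at $c$. Its prices $\pi$ satisfy (i)–(iii) with $7\eta<\varepsilon$. The turnouts and costs converge, so the same $\pi$ works for $(c^t,\sigma^t)$ when $t$ is large. This contradiction completes the proof of Theorem 3.1. ∎

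When $\lambda(p)$ is small, continuity gives $p\approx x(\bar c)$. For example, suppose two agents have a free slot. Then (i), (iii), (A1) and (A3) force $\lambda(p)\to0$ as $\varepsilon\to0$, uniformly over such instances. So $x$ is implemented on them to any desired accuracy.

**Remark 3.1 (Private noise).** Suppose the agents' costs are independent private perturbations, of size at most $\delta/2$, of a commonly known competitive instance $c$. Every Bayes–Nash equilibrium then induces a $\delta$-equilibrium at $c$, so Theorem 3.1 applies. This includes pure Bayes–Nash equilibria, in which the noise does the mixing, as in [Har73].

Admissibility cannot be relaxed. Say that a plan $x$ is *implementable* on $\mathcal C\subseteq[0,1]^{n\times m}$ if, for every $\varepsilon>0$, some finite non-revelation mechanism has all its equilibrium turnouts within $\varepsilon$ of $x(\bar c)$ whenever $\bar c\in\mathcal C$.

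**Proposition 3.2.** *If $x$ is implementable on $\mathcal C$, then its restriction to $\mathcal C$ satisfies (A1)–(A3).*

*Proof.* Fix a mechanism with accuracy $\varepsilon$. If $c^t\to c$ in $\mathcal C$, every limit point of equilibria at $c^t$ is an equilibrium at $c$. Hence $\limsup_t d(x(c^t),x(c))\le2\varepsilon$. Since $\varepsilon$ is arbitrary, (A1) holds.

In any equilibrium, the expected rewards conditional on the slots form a table. Agents can abstain, so this table covers the cost of every used slot. The inequalities of Lemma 2.1 survive the limit $\varepsilon\to0$, so $x(c)$ is affordable at $c$. A price of $1$ also represents a cost of $2$, and a slot of cost $2$ is never used. This gives (A2).

Finally, delete the action $\bot$ for every agent with a free slot. Rewards are non-negative, so an equilibrium of the smaller game is an equilibrium of the original one. This gives (A3). ∎

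### 3.3 Decentralization: losing one agent is necessary and sufficient

To apply the principle, we only need a continuous way of choosing the cheapest agents.

**Lemma 3.1 (Cheapest-First Plan).** *Let $b\in(0,1]$ and $0<\xi\le b/(2n+2)$. There is an admissible plan $x^{b,\xi}$ that satisfies the hypotheses of Lemma 2.2 with budget $b$ at every $\pi$. If $\min_a\pi_{ia}\le\min_ac_{ia}+\xi$ for all $i$, then*
$$\sum_i|x^{b,\xi}_i(\pi)|\ge bk^*-1-\frac{3n(n+1)\xi}{b}.$$

*Proof.* Let $\kappa_i=\xi+\min_a\pi_{ia}$ and $h_i=\operatorname{clip}((\gamma-\kappa_i)/\xi)$, where $\gamma$ solves
$$\gamma+\sum_i\kappa_ih_i=b.$$
The left side is continuous and strictly increasing in $\gamma$. It equals $0$ at $\gamma=0$ and is at least $b$ at $\gamma=b$. So the solution $\gamma\in(0,b]$ is unique and continuous in $\pi$. Since $h_i>0$ implies $\kappa_i<\gamma$, we have $\gamma\ge b/(n+1)\ge2\xi$.

Let agent $i$ submit with probability $h_i$, divided among the slots in proportion to $(\kappa_i-\pi_{ia})^+$. This plan is continuous. Every used slot has price below $\gamma$, and the expected total price is at most $b-\gamma$. So Lemma 2.2 applies, and (A2) holds. If agent $i$ has a zero price, then $\kappa_i=\xi$ and $h_i=1$, so (A3) holds.

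Let $O$ attain $k^*$, so that $\sum_{i\in O}\kappa_i\le1+2n\xi$. For every $i$,
$$(\gamma-\kappa_i)\big(h_i-b\,\mathbf 1\{i\in O\}\big)\ge-\xi,$$
because the product is non-negative unless $0<\gamma-\kappa_i<\xi$. Summing over $i$ gives
$$\gamma\Big(\sum_ih_i-bk^*\Big)\ge(b-\gamma)-b(1+2n\xi)-n\xi\ge-\gamma-3n\xi .$$
Dividing by $\gamma\ge b/(n+1)$ completes the proof. ∎

**Theorem 3.2 (Decentralization).** *For all $n$, $m$ and $\varepsilon>0$, there is a finite non-revelation mechanism such that $\mathbb E|S|\ge k^*-1-\varepsilon$ in every equilibrium of every competitive instance. In particular, this holds whenever $k^*\ge4$.*

*Proof.* Choose $\xi\le1/(2n+2)$ with $3n(n+1)\xi+\xi\le\varepsilon$. Apply Theorem 3.1 to $x^{1,\xi}$ with accuracy $\xi$. By (iii), the resulting prices satisfy the hypothesis of Lemma 3.1. By (i), $\mathbb E|S|\ge\sum_i|x^{1,\xi}_i(\pi)|-\xi\ge k^*-1-\varepsilon$. ∎

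The loss of one agent has a topological cause: a finite mechanism cannot always break ties between competing agents. In the next lemma only the last slot is available, so each agent has a single cost.

**Lemma 3.2.** *Fix a finite non-revelation mechanism, some $\gamma\in(0,1)$, disjoint groups of agents, and the costs of all other agents. There are costs for the group members, with minimum exactly $\gamma$ in each group, and an equilibrium in which members of the same group submit with the same probability.*

*Proof.* For each group $G$, add a fictitious player who chooses $\mu\in\Delta(G)$ to maximize $\sum_{i\in G}\mu_i|p_i|$. Give agent $i\in G$ the cost
$$\gamma+|G|\Big(\mu_i-\min_{j\in G}\mu_j\Big).$$
Every player's payoff is continuous, and linear in her own mixed strategy. So the enlarged game has an equilibrium, by Kakutani's theorem.

Suppose the members of $G$ do not all submit with the same probability. Then $\min_j\mu_j=0$, and some member $i$ with the largest probability has $\mu_i\ge1/|G|$. Her cost exceeds $1$, so she never submits. Then no member submits, a contradiction. ∎

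**Theorem 3.3.** *Let $n>k\ge1$ and $\varepsilon>0$. Every finite non-revelation mechanism has an instance with ordered types and $k^*=k$, and an equilibrium of that instance with $\mathbb E|S|\le k-1+\varepsilon$.*

*Proof.* Take $k-1$ agents of cost $0$ and one group of two agents. Give any remaining agents cost $2$. Apply Lemma 3.2 with $\gamma\in(1/2,1)$, so that $k^*=k$. To make the types ordered, place all times in the last slot, in the reverse order of the costs.

Let $q$ be the probability with which each group member submits. Together they earn at most $1$, and only when one of them submits. So $2q\gamma\le1-(1-q)^2$, which gives $q\le2(1-\gamma)$. Hence $\mathbb E|S|\le k-1+4(1-\gamma)$. Take $\gamma$ close to $1$. ∎

### 3.4 Decentralization, efficiency, and discrete costs

Choosing the fastest affordable agent is not a continuous operation. This ceases to matter when costs come in a smallest unit of currency. Call an instance *$D$-discrete* if all entries of $\bar c$ are multiples of $1/D$.

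**Theorem 3.4 (Arbitrary Targets).** *Let $\varepsilon\in(0,1/2)$, and let $D$ be a positive integer. Let $F$ assign to each $D$-discrete $\bar c$ a profile $F(\bar c)\in A^n$ of total cost at most $1-2\varepsilon$. There is a finite non-revelation mechanism with the following property. On every $D$-discrete instance with*
$$k^*\ge\frac{3+\ln(8nD/\varepsilon)}{\varepsilon},$$
*and in every equilibrium, with probability at least $1-\varepsilon$ all agents $i$ with $F_i(\bar c)\ne\bot$ submit in their slots $F_i(\bar c)$.*

*Proof.* Let $\zeta=\varepsilon/(4nD)$. Choose $\xi\le\zeta/2$ with $3n(n+1)\xi/\varepsilon+\xi\le1$, and let $x'=x^{\varepsilon,\xi}$ be the plan from Lemma 3.1. The sup-norm balls of radius $2\zeta$ around the $D$-discrete points are disjoint. Outside these balls, set $x=x'$. In the ball around $\bar c$, put $\omega=\operatorname{clip}(2-\|\pi-\bar c\|_\infty/\zeta)$, and set
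$$x_i(\pi)=\begin{cases}\omega\,\mathbf e_{F_i(\bar c)}+(1-\omega)\,x'_i(\pi)&\text{if }F_i(\bar c)\ne\bot,\\ x'_i(\pi)&\text{otherwise.}\end{cases}$$
This plan is continuous. It satisfies $|x_i(\pi)|\ge|x'_i(\pi)|$ for all $i$, so (A3) holds.

To check (A2) inside a ball, pay each targeted submission its price outright. This uses at most $1-2\varepsilon+2n\zeta\le1-\varepsilon$. Every other submission is no more likely than under $x'$. Treating targeted submissions as abstentions, Lemma 2.2 pays for the others with budget $\varepsilon$. No slot of price $1$ is used. So $x$ is admissible.

Apply Theorem 3.1 with accuracy $\xi$. The instance is competitive, since $k^*\ge4$. By (i), (iii) and Lemma 3.1, every equilibrium has $\sum_i|p_i|\ge\varepsilon k^*-2$. By (1),
$$\lambda(p)\le e^{3-\varepsilon k^*}\le\zeta/2 .$$
Now (ii) gives $\|\pi-\bar c\|_\infty\le\zeta$, so $\omega=1$. The conclusion follows from (i), since $\xi\le\varepsilon$. ∎

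To combine decentralization with efficiency, fix a target size $k$ that is feasible with budget $1-2\varepsilon$. It may depend on $\bar c$. Among profiles with at least $k$ submitters and cost at most $1-2\varepsilon$, let $F(\bar c)$ be one whose first solution is earliest. Under the hypotheses of Theorem 3.4, every equilibrium then yields, with probability at least $1-\varepsilon$, at least $k$ solutions and a first solution in that slot or earlier.

The analogous result of [GKPT24] assumes that the client can read an agent's cost off her computation time. Here the client knows nothing about how the two are related.

### 3.5 Submodular values

A client may care about which agents submit, for instance about how many jurisdictions they cover. Let $m=1$, and let $v$ be a monotone submodular function of $S$ with $v(\emptyset)=0$. Let $\mathrm{OPT}_\gamma$ be the largest value of a set of total cost at most $1$ whose members each cost at most $\gamma$.

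**Theorem 3.5.** *Let $\gamma\in(0,1/5)$ and $\varepsilon>0$.*

*(a) For every such $v$, some finite non-revelation mechanism achieves*
$$\mathbb E[v(S)]\ge(1-1/e)(1-5\gamma)\,\mathrm{OPT}_\gamma-\varepsilon$$
*in every equilibrium of every competitive instance. If $v$ is additive, the factor $1-1/e$ can be omitted.*

*(b) If $1/\gamma$ is an integer, there are $n$ and $v$ for which every finite non-revelation mechanism has a competitive instance with $\mathrm{OPT}_\gamma=1/\gamma$ and an equilibrium with $\mathbb E[v(S)]\le(1-1/e+\varepsilon)\,\mathrm{OPT}_\gamma$.*

*Proof.* For (a), let $v^+(y)$ be the largest expected value of a random set with marginals $y$. This function is concave and continuous. The correlation gap theorem [CCPV07, ADSY12] states that including each $i$ independently with probability $y_i$ gives expected value at least $(1-1/e)v^+(y)$. For additive $v$ there is no loss.

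Fix $\xi\in(0,\gamma/n]$. Let $y(\pi)$ maximize $v^+(y)-\xi\|y\|_2^2$ subject to
$$0\le y_i\le\operatorname{clip}(3-\pi_i/\gamma),\qquad\sum_i\pi_iy_i\le1-4\gamma .$$
The feasible set varies continuously with $\pi$: its graph is closed, and a feasible point remains feasible at nearby prices after a small truncation and scaling. The maximizer is unique, so it is continuous by Berge's maximum theorem.

Let agent $i$ submit with probability $\max\{y_i(\pi),\operatorname{clip}(1-n\pi_i/\gamma)\}$. This plan uses only prices at most $3\gamma$, and its expected total price is at most $1-3\gamma$. It satisfies (A3) by construction, so it is admissible by Lemma 2.2.

Apply Theorem 3.1 with accuracy $\xi$, and let $O$ attain $\mathrm{OPT}_\gamma$. By (iii), the members of $O$ have prices at most $2\gamma$ and total price at most $1+\gamma$. So $(1-5\gamma)\mathbf 1_O$ is feasible, and $v^+(y(\pi))\ge(1-5\gamma)v(O)-n\xi$. Monotonicity, the correlation gap and (i) now give the stated bound with additive error $n\xi+\xi v([n])$. Take $\xi$ small.

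For (b), take $1/\gamma$ groups of $N$ agents, and let $v(S)$ count the groups that $S$ meets. Lemma 3.2 gives a competitive instance with $\mathrm{OPT}_\gamma=1/\gamma$, and an equilibrium in which each member of group $G$ submits with some probability $q_G$. Expected costs cannot exceed the budget, so the average of the $q_G$ is at most $1/N$. By concavity,
$$\mathbb E[v(S)]=\sum_G\big(1-(1-q_G)^N\big)\le\big(1-(1-1/N)^N\big)\,\mathrm{OPT}_\gamma .$$
Take $N$ large. ∎

## 4 Revelation Mechanisms

We now show that, at the worst pure equilibrium, collecting bids does not improve asymptotically on the harmonic rule. We use the ordered types $(c_i,t_i)$ of [GKPT24].

In a *general deterministic mechanism*, each agent chooses from an arbitrary set of actions. The set available to agent $i$ depends on her type only through $t_i$, and can only grow as $t_i$ decreases. The actions determine a set $S$ of agents who do the work, and non-negative rewards of total at most $1$. Only members of $S$ are paid or incur costs, and every agent can guarantee herself non-negative utility.

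This definition covers deterministic non-revelation mechanisms, with or without messages. It also covers deterministic, individually rational revelation mechanisms that pay only the selected agents.

**Theorem 4.1.** *Let $N\ge2$ and $n=2N^2$. Suppose that a general deterministic mechanism has a pure Nash equilibrium on every ordered instance. Then some ordered instance with $k^*\ge N/2$ has a pure Nash equilibrium with $|S|\le(1-1/e)k^*+1$.*

*Proof.* For each $\ell\in[N]$, take $2N$ agents of cost $1/\ell$, with a common positive time that increases with $\ell$. This instance is ordered and has $k^*=N$. Fix a pure equilibrium, and let $h=|S|$. The costs in $S$ total at most $1$, so $h\le N$. If $h\le(1-1/e)N$ we are done, so assume otherwise. Then $h\ge2$.

Let $L\ge h$ be the largest integer with
$$\sum_{j=0}^{h-1}\frac1{L-j}>1 .$$
It exists because $L=h$ satisfies the inequality. For some $j\in\{0,\dots,h-1\}$, the $(j+1)$-st cheapest member of $S$ must have cost $1/\ell<1/(L-j)$. Thus $\ell-1\ge L-j\ge1$.

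Now change the types of all agents of cost at most $1/\ell$. Those in $S$ get cost $0$ and keep their times. Those outside $S$ get cost $2$ and a common time earlier than all others. The new instance is ordered.

The same actions are still available, and they still form an equilibrium. A changed member of $S$ compares actions that keep her in $S$ exactly as before, and gains nothing by leaving. A changed non-member would lose money by entering $S$, and gets nothing otherwise. All other agents have the same payoffs as before.

The new instance has at least $j+1$ free agents. It also has $L-j$ agents of cost $1/(\ell-1)\le1/(L-j)$. Hence $k^*\ge L+1>h\ge N/2$. By the maximality of $L$,
$$1\ge\sum_{j=0}^{h-1}\frac1{L+1-j}\ge\ln\frac{L+2}{L+2-h}.$$
Therefore $h\le(1-1/e)(L+2)\le(1-1/e)k^*+1$. ∎

In particular, the decentralization advantage of I-GSP over the harmonic rule depends on selecting its truthful equilibrium. The guarantee of Theorem 3.2 needs no selection.

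## 5 Conclusion

When agents know one another's costs, may mix, and can attach messages to solutions, a client in a large market needs no auction to avoid overpaying them. What limits a finite non-revelation mechanism is its budget and its inability to break ties. For decentralization, the second limit costs exactly one agent. For submodular values it costs a factor of $1-1/e$.

Several questions remain open. We do not know how short the messages can be, or whether an anonymous or efficiently computable rule can match Theorem 3.2. Our proof uses independent mixing, so it says nothing about correlated equilibria, learning dynamics or collusion. Finally, a platform that handles many tasks observes how often each provider submits. It would be useful to know when this record can replace the forecasts.

## References

[ABL+26] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, and W. Zheng. Compensation design. arXiv:2607.14438, 2026.

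[AD54] K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica* 22, 1954.

[ADSY12] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research* 60, 2012.

[AGN14] N. Anari, G. Goel, and A. Nikzad. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. *FOCS*, 2014.

[AM92] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60, 1992.

[BC22] S. Banerjee and Y.-C. Chen. Implementation with uncertain evidence. arXiv:2209.10741, 2022.

[BKV96] M. Baye, D. Kovenock, and C. de Vries. The all-pay auction with complete information. *Economic Theory* 8, 1996.

[BNW26] M. Bahrani, M. Neuder, and S. M. Weinberg. Adversarial procurement in blockchains. arXiv:2605.05559, 2026.

[Bor07] K. Border. Reduced form auctions revisited. *Economic Theory* 31, 2007.

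[Bri50] G. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78, 1950.

[CCPV07] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.

[CKM13] Y.-K. Che, J. Kim, and K. Mierendorff. Generalized reduced-form auctions: A network-flow approach. *Econometrica* 81, 2013.

[CKSX22] Y.-C. Chen, T. Kunimoto, Y. Sun, and S. Xiong. Maskin meets Abreu and Matsushima. *Theoretical Economics* 17, 2022.

[GKPT24] T. Gong, A. Kate, A. Psomas, and A. Terzoglou. V3rified: Revelation vs non-revelation mechanisms for decentralized verifiable computation. arXiv:2408.07177, 2024.

[GNR26] P. Garimidi, M. Neuder, and T. Roughgarden. Beyond winner-take-all procurement auctions. arXiv:2603.27779, 2026.

[Har73] J. Harsanyi. Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points. *International Journal of Game Theory* 2, 1973.

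[LM93] P. Legros and S. Matthews. Efficient and nearly-efficient partnerships. *Review of Economic Studies* 60, 1993.

[Mas99] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 1999.

[MT04] D. Monderer and M. Tennenholtz. K-implementation. *Journal of Artificial Intelligence Research* 21, 2004.

[Sin10] Y. Singer. Budget feasible mechanisms. *FOCS*, 2010.
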